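\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{result}{Result}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\br}[1]{\langle\theta\rangle_{#1}}
\newcommand{\Conv}{\mathrm{Conv}}

\title{Depth-Independent Convergence of Dropout for Linear Convolutional Networks Begins in Dimension Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Senen-Cerda and Sanders bounded the convergence rate of dropout on linear trees of depth $L$ and found a factor $p^L$, where $p$ is the probability of keeping a neuron. They conjectured that this slowdown disappears through a transition as the architecture becomes richer. We locate such transitions for fully connected and convolutional linear networks.

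We first prove that, in a Gaussian regression problem and on every base graph, the best convergence rate of stochastic gradient descent with dropout is a second-moment capacity of the graph, up to factors that do not depend on the graph. The lower bound on the error covers all step sizes and all initializations of the hidden layers. The capacity is $p^L$ on a path, and for fully connected networks it changes regime when the depth is proportional to the width.

Our main result concerns convolutional networks with a bounded number of channels. In one spatial dimension the slowdown is exponential in the depth for all weights, even if the retained neurons percolate. The same holds in two dimensions with one channel. In contrast, two-dimensional networks with $3\times3$ kernels and $O(1/p)$ channels admit a rate that does not depend on the depth. Four channels suffice if the dropout probability is small. On an $N\times N$ grid this holds up to depth $N^{2-\epsilon}$, and the exponent $2$ is optimal.
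\end{abstract}

\section{Introduction}

\emph{Dropout} \citep{hinton} deletes a random set of neurons before each step of stochastic gradient descent (SGD). A signal must therefore cross a percolated graph before it can contribute to learning. \citet{scs} asked what this costs in a deep network. For gradient descent on the averaged risk of a linear arborescence, they obtained a rate containing the factor $p^L$, the probability that a given path survives. Their experiments on wide networks showed no such factor. They proposed that a transition separates the two behaviors, and used the probability that a weight is updated as a heuristic for the rate.

Two questions follow. What replaces $p^L$ for the stochastic algorithm on a general graph? And which architectures keep this quantity away from zero as the depth grows? We study both for linear activations. The answer to the first question is a capacity, which can be exponentially smaller than the percolation probability.

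The second question is most delicate for two-dimensional convolutions. Local averaging spreads the noise created $t$ layers ago over about $t^{d/2}$ sites in dimension $d$, and $\sum_t t^{-d/2}$ converges only if $d\ge3$. The known thresholds for directed polymers, noisy consensus and Gaussian broadcasting accordingly put dimension two on the unstable side. We show that a network with a few channels and layer-dependent kernels can nevertheless be stable there, although every one of its neurons is subject to dropout.

\subsection{Dropout and capacity}

Consider a linear network whose root neuron computes $\langle w,X\rangle$ and passes it through $L$ hidden layers with weights $W$ and dropout filters $F$. Its output is $Z(W,F)\langle w,X\rangle$ for a random gain $Z$. The \emph{capacity} of the architecture is
\begin{equation}\label{eq:kappa}
\kappa\triangleq\sup_W\frac{(\E Z(W,F))^2}{\E Z(W,F)^2},
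\end{equation}
with $0/0=0$. By the Cauchy--Schwarz inequality, $\kappa$ is at most the probability that some path survives. We write $\lambda=(1-p)/p$ throughout.

\subsection{Summary of results}

Our first result says that $T$ steps of dropout SGD are worth $\kappa T$ samples.

\begin{result}
(Informal statement of Proposition~\ref{prop:rate}.) In noisy Gaussian regression in $\R^n$, the smallest mean squared angular error that dropout SGD can reach in $T$ steps is of order $n/(\kappa T)$ as $T\to\infty$. The constants depend only on the label noise.
\end{result}

For fully connected layers of width $D$ we have $\kappa=(1+\lambda/D)^{-L}$. This is $p^L$ for $D=1$, and it stays away from zero exactly when $\lambda L/D$ stays bounded (for fixed $p$). For convolutional networks, the number of neurons per layer does not decide the matter.

\begin{result}
(Informal statement of Proposition~\ref{prop:slow}.) Fix $p<1$. A one-dimensional convolutional network with any fixed number of channels has capacity at most $Ce^{-cL}$ times the number of sites. So does a two-dimensional network with one channel. The constants do not depend on the size of the grid.
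\end{result}

The third result is the main one.

\begin{result}
(Informal statement of Proposition~\ref{prop:main} and Corollary~\ref{cor:risk}.) A convolutional network on an $N\times N$ grid with $D\ge\max\{4,C\lambda\}$ channels and depth $L\le N^{2-\epsilon}$ has $\kappa\ge e^{-C\lambda/D}$. If $pD$ is large, then suitably initialized dropout SGD reaches excess risk $O(1/(pD)+n/T)$, uniformly in the depth.
\end{result}

The negative results hold for all weights. The positive results use a designed initialization, which does not depend on the regression vector. We do not claim that training from a random initialization finds such weights.

\subsection{Literature overview}

The closest work on deep networks is that of \citet{devlin}. They determine percolation thresholds for fully connected networks, with critical width of order $\log L$ for node dropout, and show that training breaks down when crossings are rare. Our results show that a linear network can break down while crossings are likely. \citet{ma19} compute the regularizer that dropout induces in deep fully connected linear networks. The formula for $\kappa$ in that case is equivalent to their result for one output; its role as a convergence rate is what we add. Convergence rates for shallow models are given by \citet{ma20}, \citet{scs2} and \citet{li}. \citet{schoenholz} show that dropout limits the depth of signal propagation in wide networks with random weights.

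Second-moment capacities are classical in percolation \citep{lyons}. For a fixed averaging kernel, $Z$ is the partition function of a directed polymer. Its second moment is bounded under weak noise if $d\ge3$ \citep{imbrie,bolthausen}, while every noise level is strong if $d\le2$ \citep{lacoin}. Dimension two is also on the unstable side for consensus with additive noise \citep{bamieh}, for its variant with time-invariant dynamic relative feedback \citep{tegling}, for consensus with multiplicative noise \citep{allegra}, and for critical Gaussian broadcasting \citep{jiradilok}. In those works the update rule is constant in time. \citet{bpp} obtain exponential intersection tails for oriented paths in $\Z^3$ by making the paths superdiffusive. Their paths have unbounded memory, whereas a convolutional network has only its finitely many noisy channels.

Our construction borrows three further ideas. Long steps accelerate diffusion, as in Chebyshev iteration \citep{young} and recursive step-size schedules \citep{altschuler}. A register that holds data can be used as workspace if it is restored afterwards \citep{benor,buhrman}. Reliable components can be built from smaller copies of themselves \citep{gacs}.

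\section*{A note on notation}

We write $[n]=\{1,\dots,n\}$ and $\Z_N=\Z/N\Z$. Vectors carry the Euclidean norm and matrices the operator norm. For a matrix $S$, $\diag S$ is its diagonal part. For a function $u$, we put $(u\otimes u)(\theta,\theta')=u(\theta)u(\theta')$. Positive constants $c,C$ may change from line to line.

\section{Model}

\subsection{Base graphs and convolutional networks}

A \emph{base graph} has a root, hidden layers $V_1,\dots,V_L$, and a sink. Edges join consecutive layers, and at least one path leads from the root to the sink. Edges between the same two layers may be required to share a weight, and the supremum in \eqref{eq:kappa} respects these constraints. The filters $F_v$ of the hidden vertices are independent $\mathrm{Bernoulli}(p)$ variables, with $0<p<1$. The variable $\xi_v=F_v/p$ has mean $1$ and variance $\lambda$, and
\[
Z(W,F)\triangleq\sum_\gamma P_\gamma\prod_{v\in\gamma}\xi_v,\qquad P_\gamma\triangleq\prod_{e\in\gamma}W_e .
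\]
Here $\gamma$ runs over the paths from root to sink and $v$ over their hidden vertices. Omitting the factors $1/p$ multiplies $Z$ by a constant and changes none of our results.

\begin{definition}
The network $\Conv(d,N,D,L)$, with $N\ge3$, has hidden layers $\Z_N^d\times[D]$. An edge leads from $(x,c)$ to $(x',c')$ in the next layer if $\|x-x'\|_\infty\le1$. Its weight depends only on the layer and on $c$, $c'$ and $x'-x$. The root is joined to all of $V_1$, and all of $V_L$ to the sink, by weights that depend only on the channel.
\end{definition}

\subsection{Data and algorithm}

We make the following assumptions.
\begin{itemize}
\item[(N1)] $X$ is standard Gaussian in $\R^n$ with $n\ge9$, and $Y=\langle z,X\rangle+\sigma\varepsilon$. Here $\|z\|=1$, $\sigma>0$, and $\varepsilon$ is standard Gaussian. The variables $F,X,\varepsilon$ are independent.
\item[(N2)] Every step uses an independent copy $(F^{[t]},X^{[t]},Y^{[t]})$ of $(F,X,Y)$.
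\end{itemize}
Dropout SGD updates all weights:
\begin{equation}\label{eq:sgd}
(w^{[t]},W^{[t]})=(w^{[t-1]},W^{[t-1]})-\alpha_t\nabla\bigl(Y^{[t]}-Z(W,F^{[t]})\langle w,X^{[t]}\rangle\bigr)^2,
\end{equation}
where the gradient in $(w,W)$ is taken at the previous iterate. The dropout risk is
\begin{equation}\label{eq:risk}
\mathcal D(w,W)=\sigma^2+1-2\,\E[Z]\langle w,z\rangle+\E[Z^2]\,\|w\|^2,
\qquad\text{so}\qquad \inf\mathcal D=\sigma^2+1-\kappa .
\end{equation}

\subsection{Second moments in Fourier space}\label{sec:fourier}

Frequencies $\theta$ range over $(2\pi\Z/N)^2\cap(-\pi,\pi]^2$, and $\int$ denotes the average over these $N^2$ points. A random vector field $h$ on $\Z_N^2$ has \emph{spectrum}
\[
S(\theta)\triangleq N^{-2}\,\E[\hat h(\theta)\hat h(\theta)^*],\qquad \hat h(\theta)=\sum_x h(x)e^{-i\langle x,\theta\rangle}.
\]
A convolution with symbol $U(\theta)$ maps $S$ to $USU^*$. A \emph{noise layer} multiplies every real coordinate of the field by an independent variable with mean $1$ and variance $\lambda_0$; in a complex field, real and imaginary parts are separate coordinates. The perturbations of different entries are uncorrelated, so Parseval's identity shows that a noise layer acts by
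\begin{equation}\label{eq:noise}
S\mapsto S+\lambda_0\diag\textstyle\int S .
\end{equation}

\section{Convergence rate of dropout SGD on a general base graph}

Dropout shrinks the learned vector. We therefore measure the error by the angle to $z$, which disregards this shrinkage. We set $\angle(0,z)=\pi/2$.

\begin{proposition}\label{prop:rate}
Assume (N1)--(N2), and fix any base graph.

(a) Let $W^{[0]}$ be arbitrary, and let $w^{[0]}$ not be a nonzero multiple of $z$. For all step sizes, which may depend on the past, and all $T$,
\[
\E\sin^2\angle(w^{[T]},z)\ge\Bigl(\frac{\kappa T}{(n-8)\sigma^2}+C\sqrt T+\frac1{\sin^2\angle(w^{[0]},z)}\Bigr)^{-1}.
\]
The constant $C$ depends only on $n,\sigma,p$ and the number of hidden vertices.

(b) For every $T\ge1$ there are hidden weights $W^{[0]}$, not depending on $z$, and a constant step size such that, starting from $w^{[0]}=0$,
\[
\E\sin^2\angle(w^{[T]},z)\le\frac{(n+2)(1+\sigma^2)}{\kappa T}.
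\]
\end{proposition}

The proof is in Appendix~\ref{app:rate}. Part (a) needs neither a projection nor convergence of the hidden weights. For a fixed graph and $T\to\infty$, the two bounds agree up to a factor of at most $11(1+\sigma^{-2})$. It remains to estimate $\kappa$. The next lemma is proved in Appendix~\ref{app:slow}.

\begin{lemma}\label{lem:field}
(a) Every base graph has $\kappa\le\prod_{l=1}^L(1+\lambda/|V_l|)^{-1}$. Fully connected networks attain equality.

(b) Suppose that at most $r_t$ hidden vertices can be reached in exactly $t$ steps from any one hidden vertex. If $\lambda\sum_{t=1}^\ell 1/r_t\ge2$, then $\kappa\le|V_1|\lambda^{-1}2^{-\lfloor(L-1)/\ell\rfloor}$.
\end{lemma}

In particular, if $D\to\infty$ and $L/D\to\tau\in[0,\infty]$ in a fully connected network of width $D$, then $\kappa\to e^{-\lambda\tau}$. In this model, the transition anticipated by \citet{scs} thus occurs at depth of order $pD/(1-p)$. The crossing probability $(1-(1-p)^D)^L$ remains close to one until the depth is exponential in $D$.

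\section{Convergence rate for convolutional networks}

We begin with two cases in which the slowdown cannot be avoided. The proof is in Appendix~\ref{app:slow}.

\begin{proposition}\label{prop:slow}
(a) For $\Conv(1,N,D,L)$, with or without weight sharing,
\[
\kappa\le ND\lambda^{-1}2^{-\lfloor(L-1)/\ell\rfloor},\qquad \ell=\lceil e^{6D/\lambda}\rceil .
\]
(b) There is an absolute constant $C$ such that, for $\Conv(2,N,1,L)$,
\[
\kappa\le N^2\lambda^{-1}2^{-\lfloor(L-1)/\ell\rfloor},\qquad \ell=\lceil 3e^{C/\lambda^2}\rceil .
\]
\end{proposition}

Our main result is proved in Appendix~\ref{app:main}.

\begin{proposition}\label{prop:main}
For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. For all $p\in(0,1)$, $N\ge3$, $L\ge1$ and $D\ge\max\{4,C\lambda\}$, the network $\Conv(2,N,D,L)$ satisfies
\[
\exp\Bigl(-\frac{C\lambda}{D}\Bigl(1+\frac{L}{N^{2-\epsilon}}\Bigr)\Bigr)\le\kappa\le\Bigl(1+\frac{\lambda}{DN^2}\Bigr)^{-L}.
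\]
\end{proposition}

Together with Proposition~\ref{prop:rate}(b), this gives a depth-independent rate for the angle when $L\le N^{2-\epsilon}$. The risk itself can also be controlled, as we show in Appendix~\ref{app:risk}.

\begin{corollary}\label{cor:risk}
Assume (N1)--(N2). For every $\epsilon\in(0,1)$ there is a constant $C$ such that the following holds for $\Conv(2,N,D,L)$ whenever $pD\ge C$ and $L\le N^{2-\epsilon}$. For all $T\ge1$ and $\delta\in(0,1)$, there are an initialization and deterministic step sizes, not depending on $z$, for which, with probability at least $1-\delta$,
\[
\mathcal D(w^{[T]},W^{[T]})-\sigma^2\le\frac C{pD}+\frac{Cn(1+\sigma^2)}{\delta T}.
\]
\end{corollary}

\subsection{Discussion}

Take $N=2L+1$, so that no receptive field wraps around the grid, and fix $p<1$. A bounded number of channels then gives $\inf_L\kappa>0$ if and only if $d\ge2$. For $d>2$, apply the two-dimensional weights in each plane of a parallel family and average the outputs.

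Percolation does not explain this dichotomy. If $(1-p)^D$ is small, oriented percolation on the one-dimensional network is supercritical \citep{durrett}. The crossing probability is then bounded below, while $\kappa$ decays exponentially.

Proposition~\ref{prop:slow}(a) also has a consequence that needs neither (N1) nor a root neuron. Attach arbitrary linear input and output layers to the one-dimensional hidden layers. For a fixed input, each output coordinate is a gain $Z$ of the graph without weight sharing, and $\E(y-Z)^2\ge(1-\kappa)y^2$ for all $y$. The dropout risk is therefore at least $(1-\kappa)\E\|Y\|^2$ for all data and all weights.

The upper bound in Proposition~\ref{prop:main} is the capacity of a fully connected network with $DN^2$ neurons per layer. Thus $3\times3$ kernels support almost the same depth, as a power of $N$, with $9D^2$ parameters per layer. Our constants are very large, so these statements concern scaling and do not give practical channel counts.

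\subsection{Sketch of the proof}\label{sec:sketch}

We regard four real channels as a field with values in $\mathbb C^2$. A \emph{circuit} is an alternating sequence of independent noise layers and $3\times3$ convolutions that starts and ends with a noise layer. Its \emph{symbol} $U$ is the product of the symbols of its convolutions. By \eqref{eq:noise}, it maps a spectrum $S$ to $USU^*+\mathcal N(S)$, where $\mathcal N(S)$ is positive semidefinite.

Let $\rho$ be a large integer. For $j\ge0$ define
\begin{gather*}
\br j=1+\rho^j\|\theta\|,\qquad u_j(\theta)=\rho^j\br j^{-3/2},\qquad
Q(t)=\begin{pmatrix}\cos t&i\sin t\\ i\sin t&\cos t\end{pmatrix},\\
\varphi(x)=e^{-\min\{x^2,x\}},\qquad s_i=2|\sin(\theta_i/2)|,\qquad\varphi_j(\theta)=\varphi(\rho^js_1)\varphi(\rho^js_2).
\end{gather*}
The matrix $Q(v\theta_1)$ is the symbol of a map that shifts two orthogonal components by $v$ and $-v$ sites.

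\begin{lemma}\label{lem:blocks}
There is an absolute integer $K$ such that, for every sufficiently large multiple $\rho$ of $K$, there is $\nu_*>0$ with the following property. Suppose that $\nu\triangleq2000\lambda_0\le\nu_*$ and $\rho^k\le N$. Then for every integer $|v|\le(2\rho)^k$ there is a circuit $B_k(v)$ such that:
\begin{itemize}
\item[(i)] its symbol is $\Phi_k(\theta)Q(v\theta_1)$, where $\Phi_k$ is scalar, $\Phi_k(0)=1$ and $|\Phi_k|\le\varphi_k$;
\item[(ii)] $\tr\mathcal N(S)(\theta)\le\nu\,u_k(\theta)\int u_k\tr S$ for every spectrum $S$;
\item[(iii)] it has at least $(\rho^2/K)^k$ noise layers, and its convolutions do not depend on $\lambda_0$.
\end{itemize}
\end{lemma}

We call $B_k(v)$ a \emph{block of level $k$}. It averages over distance $\rho^k$. The point of the lemma is that $\nu$ does not grow with $k$.

Repeating a block $\rho^2$ times would average over the next scale, but would not reduce the noise at that scale. We use only $2\rho^2/K$ repetitions, which lowers their noise by a power of $K$. The remaining averaging is done by a bounded number of \emph{long steps}: convolutions that add a discrete derivative with a coefficient of order $\rho^k$.

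A long step amplifies the noise made around it at each of the $k$ smaller scales. With one channel these contributions are comparable, and their sum diverges with $k$. The second complex channel lets us split the field and shift its parts at every scale. A Riesz product estimate then reduces the contribution of scale $j$ by a factor that is exponentially small in $\min\{j,k-j\}$, and the sum becomes bounded. The second channel cannot be erased for this purpose, because it holds data of the higher levels. We only rescale it, and we undo all shifts exactly. In this way the same two channels serve every level.

\section{Conclusion}

In the linear model studied here, the cost of dropout is the capacity \eqref{eq:kappa}. Fully connected networks avoid an exponential slowdown when their width is at least proportional to their depth. Convolutional networks can avoid it with a bounded number of channels precisely in dimensions two and higher. For small dropout probabilities the least number of channels in dimension two is two, three or four, and we have not determined which. It also remains open whether training from a generic initialization finds weights whose gain has bounded relative variance.

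\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

\subsection{The lower bound}

Let $\phi=\cot^2\angle(w,z)$ before a step, and let $\phi'$ be its value after the step. Put $a=(n-8)\sigma^2$. We prove that, conditionally on the past,
\begin{equation}\label{eq:drift}
\E\phi'^2\le\phi^2+2(\kappa/a)\phi+C_0 .
\end{equation}
If $w=0$, then $\phi'$ is $0$ or $\cot^2\angle(X,z)$, which has a finite second moment. Otherwise choose coordinates with $z=e_1$ and $w=\omega(me_1+e_2)$, where $\omega>0$. Then $\phi=m^2$. Almost surely, no iterate is a nonzero multiple of $z$, as the formula for $\phi'$ below shows.

First condition also on the filters, so that $Z$ is fixed. The residual $Y-Z\langle w,X\rangle$ equals $\tau g$, where $g$ is standard Gaussian and $\tau^2=\sigma^2+\|z-Zw\|^2$. The vector $c=\E[gX]=(z-Zw)/\tau$ satisfies
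\begin{equation}\label{eq:c}
c_1-mc_2=1/\tau,\qquad\text{hence}\qquad|mc_2|\le1+1/\sigma .
\end{equation}
Write $X_\perp=(X_2,\dots,X_n)$, $\beta=2\alpha Z\tau/\omega$ and $h(y)=\|e_2+y\|^{-4}$. By \eqref{eq:sgd},
\[
\phi'^2=(m+\beta gX_1)^4\,h,\qquad\text{where } h=h(\beta gX_\perp).
\]
The variable $\chi=\|(X_3,\dots,X_n)\|$ is independent of $(g,X_1,X_2)$, and $\E\chi^{-4}<\infty$. The norm $\|e_2+\beta gX_\perp\|$ is at least $|\beta g|\chi$. It is also at least $\chi/\|X_\perp\|$, the distance from $e_2$ to the line spanned by $X_\perp$. Therefore
\begin{equation}\label{eq:dom}
|\beta g|^ih\le\|X_\perp\|^{4-i}\chi^{-4}\qquad(0\le i\le4).
\end{equation}
The right side remains integrable when multiplied by any polynomial in $(g,X)$. Uniformly in $\beta$, it follows that
\begin{equation}\label{eq:crude}
\E h\le C,\qquad\E\phi'^2\le m^4\,\E h+C(1+|m|)^3 .
\end{equation}

\emph{Small $\beta$.} For all $y\ne-e_2$,
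\[
h(y)=1-4y_2-2\|y\|^2+12y_2^2+O\bigl(\|y\|^3(1+h(y))\bigr).
\]
This is Taylor's theorem for $\|y\|\le1/2$ and is trivial otherwise. Since $\E g^2X_2^2=1+2c_2^2$, we get for $|\beta|\le1$ that
\[
\E h=1-4\beta c_2-\bigl(2(n-7)-20c_2^2\bigr)\beta^2+O(|\beta|^3),\qquad\E[gX_1h]=c_1+O(|\beta|).
\]
Expand $(m+\beta gX_1)^4$ and use \eqref{eq:c}. For $|m|\ge1$ this gives
\[
\E\phi'^2-m^4=4m^3\beta/\tau-m^4\beta^2\bigl(2(n-7)+O(|\beta|+1/|m|)\bigr).
\]
Hence there is $\beta_0>0$, depending only on $n$ and $\sigma$, such that for $|\beta|\le\beta_0$ and $|m|\ge1/\beta_0$,
\begin{equation}\label{eq:small}
\E\phi'^2-m^4\le m^2(4\zeta-2a\zeta^2),\qquad\zeta\triangleq m\beta/\tau=(2\alpha m/\omega)Z .
\end{equation}

\emph{Large $\beta$.} The value $\E h$ depends only on $(\beta,c_2)$. By \eqref{eq:dom} and dominated convergence, it extends continuously to $[-\infty,\infty]\times[-1,1]$, with value $0$ at $\beta=\pm\infty$. If $c_2=0$, then $\beta gX_\perp$ is rotation invariant. The function $\|x\|^{-4}$ is strictly superharmonic in $\R^{n-1}$, so in that case $\E h<1$ for $\beta\ne0$. By compactness, \eqref{eq:c} and \eqref{eq:crude}, there is $b>0$ such that, for all large $|m|$ and all $|\beta|\ge\beta_0$,
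\begin{equation}\label{eq:large}
\E\phi'^2-m^4\le-bm^4 .
\end{equation}

\emph{Averaging over the filters.} Let $|m|$ be large. Suppose that every filter configuration gives $|\beta|\le\beta_0$. The variable $\zeta$ is a fixed multiple of $Z$, so $(\E\zeta)^2\le\kappa\E\zeta^2$ and $\E[4\zeta-2a\zeta^2]\le2\kappa/a$. Thus \eqref{eq:small} implies \eqref{eq:drift}. Suppose instead that some configuration gives $|\beta|>\beta_0$. By \eqref{eq:small} and \eqref{eq:large}, the average increment is at most $2m^2/a-q_0bm^4$, where $q_0$ is the least probability of a configuration. This is negative for large $|m|$. The remaining bounded range of $m$ is covered by \eqref{eq:crude} and the choice of $C_0$. This proves \eqref{eq:drift}.

Let $x_t$ be the $L^2$ norm of $\phi$ at time $t$. Then $x_{t+1}^2\le x_t^2+2(\kappa/a)x_t+C_0$. The sequence $y_t=x_0+\kappa t/a+\sqrt{C_0t}$ satisfies the reverse inequality, so $x_t\le y_t$ by induction. Part (a) follows from $\sin^2=1/(1+\cot^2)$ and Jensen's inequality. \qed

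\subsection{The upper bound}

Fix $W^{[0]}$ with $\E Z\ne0$, and put $Z_t=Z(W^{[0]},F^{[t]})$. Fix $T$ and the samples, and let $\alpha\to0$. Then $w^{[t]}=O(\alpha)$ and $W^{[t]}=W^{[0]}+O(\alpha^2)$, so
\[
\frac{w^{[T]}}{2\alpha T\,\E Z}\to\hat z\triangleq\frac1{T\,\E Z}\sum_{t=1}^TZ_tY^{[t]}X^{[t]} .
\]
Every vector $y$ satisfies $\sin^2\angle(y,z)\le\|y-z\|^2$. We have $\E\hat z=z$ and $\E[Y^2\|X\|^2]=n(1+\sigma^2)+2$. Since $\sin^2\le1$, Fatou's lemma yields
\[
\limsup_{\alpha\to0}\E\sin^2\angle(w^{[T]},z)\le\E\|\hat z-z\|^2\le\frac{\E Z^2}{(\E Z)^2}\cdot\frac{n(1+\sigma^2)+2}T .
\]
Because $n(1+\sigma^2)+2<(n+2)(1+\sigma^2)$, it suffices to take $W^{[0]}$ nearly optimal in \eqref{eq:kappa} and $\alpha$ small. \qed

\section{Upper bounds on the capacity}\label{app:slow}

\subsection{Receptive fields -- Proof of Lemma~\ref{lem:field} and Proposition~\ref{prop:slow}(a)}

We may assume $\E Z=1$. For a set $U$ of hidden vertices, let $\mu(U)=\sum_{\gamma\supseteq U}P_\gamma$, which may be negative. Expanding $Z$ in the orthogonal monomials $\prod_{v\in U}(\xi_v-1)$ gives
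\[
\E Z^2=\sum_U\lambda^{|U|}\mu(U)^2 .
\]
Fix $I\subseteq[L]$. The values $\mu(U)$ sum to one over the sets $U$ that consist of one vertex from each layer in $I$. Their squares therefore sum to at least $\prod_{l\in I}|V_l|^{-1}$. Summing over $I$ proves the bound in (a). Weights that are constant in each layer of a fully connected network give equality.

For (b), let the last vertex of $U$ lie in layer $l\le L-t$. Then $\mu(U)=\sum_{v\in V_{l+t}}\mu(U\cup\{v\})$, and at most $r_t$ terms are nonzero. Hence $\sum_v\mu(U\cup\{v\})^2\ge\mu(U)^2/r_t$. Let $a_i$ be the contribution to $\E Z^2$ of the sets of $i+1$ vertices that start in $V_1$ and have successive layer gaps in $[\ell]$. Then $a_0\ge\lambda/|V_1|$, and $a_{i+1}\ge2a_i$ as long as $1+(i+1)\ell\le L$. This proves (b).

In one dimension we can take $r_t=3Dt$, so that $\lambda\sum_{t\le\ell}1/r_t\ge\lambda\log(\ell)/(3D)$. Proposition~\ref{prop:slow}(a) follows. \qed

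\subsection{One channel -- Proof of Proposition~\ref{prop:slow}(b)}

If $\E Z\neq0$, we can rescale the layers so that the first receives the constant field $1$, the kernels $k_2,\dots,k_L$ each sum to $1$, and the sink takes the spatial average. Let $e_t$ be the mean square of the field entering layer $t$. By \eqref{eq:noise},
\begin{equation}\label{eq:renewal}
e_t=1+\lambda\sum_{s<t}e_s\int\prod_{s<r\le t}|\hat k_r|^2 .
\end{equation}
In particular, $e_t\ge1$ and $\lambda e_{r-1}\|k_r\|^2\le e_r$. A real $3\times3$ kernel $k$ with sum $1$ has $\|k\|^2\ge1/9$ and
\[
1-|\hat k(\theta)|^2=\sum_{x,y}k(x)k(y)\bigl(1-\cos\langle x-y,\theta\rangle\bigr)\le36\|k\|^2\|\theta\|^2 .
\]
Put $b=\sum_{s<r\le t}\|k_r\|^2$. The product in \eqref{eq:renewal} is at least $1/2$ when $\|\theta\|_\infty\le1/(12\sqrt b)$. These frequencies form a fraction at least $c/b$ of the total, for every $N$. The integral is thus at least $c/b$.

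Suppose that $t>\ell$ and that $e_s\ge e_t/2$ for all $s\in[t-\ell,t)$. Then $\|k_r\|^2\le2e_r/(\lambda e_t)$ for $t-\ell<r\le t$. With $\Sigma_s=\sum_{s<r\le t}e_r$, we obtain
\[
e_t\ge c\lambda^2e_t\sum_{s=t-\ell}^{t-1}\frac{e_s}{\Sigma_s}
\ge c\lambda^2e_t\sum_{s=t-\ell}^{t-1}\log\frac{\Sigma_{s-1}}{\Sigma_s}\ge c\lambda^2e_t\log(\ell/2).
\]
This is impossible if $\ell\ge3e^{1/(c\lambda^2)}$. So for every $t>\ell$ there is $s\in[t-\ell,t)$ with $e_t>2e_s$. Consequently $e_L\ge2^{\lfloor(L-1)/\ell\rfloor}$. The filters of the last layer alone give $\E Z^2\ge\lambda e_L/N^2$, while $\E Z=1$. \qed

\section{Proofs of Lemma~\ref{lem:blocks} and Proposition~\ref{prop:main}}\label{app:main}

We use the notation of Section~\ref{sec:sketch}, and assume $\rho\ge\max\{2^{20},2K\}$ and $\rho^k\le N$. In this appendix $C$ is absolute and $C_K$ depends only on $K$. The notation $f\lesssim g$ means $f\le C_{K,\rho}\,g$. No constant depends on $k$ or $N$. The parameters are fixed in the order $K,\rho,\nu_*$.

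For $0\le j\le k$ put $\delta_j=\rho^{j-k}$. We use the elementary bounds
\begin{equation}\label{eq:elem}
\int\br j^{-3}\le C\rho^{-2j},\qquad\int u_j^2\le C,\qquad\delta_j\br k\le\br j,\qquad u_j\le\min\{\rho^j,\delta_j^{-1/2}u_k\}.
\end{equation}
Moreover, $\varphi_j$ decays faster than every power of $\br j$, uniformly in $j$ and $\rho$. Hence $\varphi_{j-1}^2\lesssim\br j^{-4}$. For functions $\Phi_i$ as in Lemma~\ref{lem:blocks}(i), it follows that
\begin{equation}\label{eq:chi}
\chi_j\triangleq\prod_{i<j}|\Phi_i|^2\lesssim\br j^{-4}.
\end{equation}
This includes $j=0$, because $\br0$ is bounded.

\subsection{Chain sums}

A \emph{program} is a sequence of blocks, with matrix-valued Fourier multipliers before, between and after them. It is a circuit if it starts and ends with a block and if the multipliers between any two successive blocks combine to one $3\times3$ convolution, possibly the identity.

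Let block $b$ have level $j_b$. Let $U_{ba}$ be the symbol of the part strictly between blocks $a$ and $b$. Let $U_{b,\mathrm{in}}$ and $U_{\mathrm{out},b}$ be the symbols of the parts before and after $b$. Define
\[
g_b=u_{j_b}\|U_{b,\mathrm{in}}\|^2,\qquad f_b=u_{j_b}\|U_{\mathrm{out},b}\|^2,\qquad A_{ba}=\int u_{j_a}u_{j_b}\|U_{ba}\|^2,
\]
and
\begin{equation}\label{eq:chain}
x_b=\nu\Bigl(g_b+\sum_{a<b}A_{ba}x_a\Bigr),\qquad\Gamma_\nu(\theta,\theta')=\sum_bf_b(\theta)x_b(\theta').
\end{equation}
Thus the \emph{chain sum} $\Gamma_\nu$ is the sum of $\nu^rf_{b_r}(\theta)A_{b_rb_{r-1}}\cdots A_{b_2b_1}g_{b_1}(\theta')$ over all chains $b_1<\dots<b_r$ with $r\ge1$. It is a polynomial in $\nu$ with nonnegative coefficients that depend only on the symbols and levels.

\begin{lemma}\label{lem:chain}
(a) If all blocks satisfy Lemma~\ref{lem:blocks}(ii), then the noise of the program satisfies $\tr\mathcal N(S)(\theta)\le\int\Gamma_\nu(\theta,\cdot)\tr S$.

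(b) If numbers $h_b$ satisfy $g_b\le h_bu_k$ and $\nu\sum_{a<b}A_{ba}h_a\le h_b/2$ for all $b$, then $x_b\le2\nu h_bu_k$.

(c) If all factors are symmetric matrices, then reversing the program exchanges the two arguments of $\Gamma_\nu$.

(d) Suppose that two programs have symbols of norm $\lesssim1$ and chain sums $\lesssim u_k\otimes u_k$. Then so does their concatenation.
\end{lemma}

\begin{proof}
The spectrum entering block $b$ is
\[
S_b=U_{b,\mathrm{in}}SU_{b,\mathrm{in}}^*+\sum_{a<b}U_{ba}\mathcal N_a(S_a)U_{ba}^* .
\]
By induction, $\nu\int u_{j_b}\tr S_b\le\int x_b\tr S$. The same decomposition at the output gives (a). Part (b) follows from \eqref{eq:chain} by induction. Reversal transposes every partial product, which gives (c). For (d), a chain lies in the first program, lies in the second, or meets both. Submultiplicativity of the norm gives
\[
\Gamma(\theta,\theta')\le\|U_2(\theta)\|^2\Gamma_1(\theta,\theta')+\Gamma_2(\theta,\theta')\|U_1(\theta')\|^2+\int\Gamma_2(\theta,\cdot)\Gamma_1(\cdot,\theta'),
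\]
where the subscripts label the programs. Now use $\int u_k^2\le C$.
\end{proof}

\subsection{The construction}

\emph{Level zero.} The block $B_0(v)$ has six noise layers and five convolutions. One convolution has symbol $Q(v\theta_1)$, and the other four have symbol $(1-s_1^2/4)(1-s_2^2/4)$. Then $|\Phi_0|\le e^{-s_1^2-s_2^2}\le\varphi_0$. All five symbols have norm at most one, so for small $\lambda_0$,
\[
\tr\mathcal N(S)\le\bigl((1+\lambda_0)^6-1\bigr)\int\tr S\le12\lambda_0\int\tr S .
\]
Since $u_0\otimes u_0\ge(1+\sqrt2\pi)^{-3}>1/162$, property (ii) holds with $\nu=2000\lambda_0$.

From now on let $k\ge1$, and assume Lemma~\ref{lem:blocks} for all levels below $k$.

\emph{Long steps.} There is a real polynomial $q$, depending only on $K$, with
\begin{equation}\label{eq:q}
q(0)=1,\qquad|q(x^2)|e^{-x^2/K}\le\varphi(x)\quad(x\ge0).
\end{equation}
To see this, recall that the polynomial multiples of a Gaussian are dense in $C_0(\R)$. For any $\eta>0$ there is thus an even polynomial $r$ with $|r(x)-(e^{-2x^2}-1)/x^2|\le\eta e^{x^2/(2K)}$. Put $q(x^2)=1+x^2r(x)$. Then
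\[
|q(x^2)|e^{-x^2/K}\le e^{-2x^2}+\eta x^2e^{-x^2/(2K)}.
\]
The ratio $(\varphi(x)-e^{-2x^2})/(x^2e^{-x^2/(2K)})$ is positive and continuous on $(0,\infty)$, with limits $1$ and $\infty$ at the ends. A small $\eta$ therefore gives \eqref{eq:q}.

Let $R=\rho^2/K$, so that $\varphi(x/\rho)^R=e^{-\min\{x^2,\rho x\}/K}$. For large $\rho$ we have $|q(x^2)|e^{-\rho x/K}\le e^{-x}$ for all $x\ge\rho$. Together with \eqref{eq:q} this yields
\begin{equation}\label{eq:envelope}
|q_k|\,\varphi_{k-1}^R\le\varphi_k,\qquad\varphi_{k-1}^R\le\varphi_k^{1/K},\qquad\text{where }q_k(\theta)\triangleq q(\rho^{2k}s_1^2)\,q(\rho^{2k}s_2^2).
\end{equation}
Let $m=\deg q$. For a root $y$ of $q$, choose $a\in\mathbb C$ with $a^2+a=-\rho^{2k}/y$. Then $|a|\le C_K\rho^k$ and
\[
1-\rho^{2k}s_1^2/y=\bigl(1+a(1-e^{i\theta_1})\bigr)\bigl(1+a(1-e^{-i\theta_1})\bigr),
\]
and likewise in the second coordinate. Hence $q_k$ is a product of $4m$ symbols $\psi$ of $3\times3$ convolutions, each with $|\psi|\le C_K\br k$.

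\emph{Protecting a long step.} For $0\le j<k$ define
\[
\mu_j=\min\{j,k-j\},\qquad v_j=\rho^j2^{\mu_j},\qquad J=\diag(1,\tfrac12),\qquad E_j=J\,Q(v_j\theta_1)\,J .
\]
Since $v_j\le(2\rho)^j$, the blocks $B_j(\pm v_j)$ exist. We define two programs, listed in order of execution.
\begin{itemize}
\item[$\mathsf A$:] Apply $J^{2k}$. Then, for $j=0,\dots,k-1$, apply $J^{-1}$, $B_j(-v_j)$, $J^{-1}$.
\item[$\mathsf D$:] For $j=k-1,\dots,0$, apply $J$, $B_j(v_j)$, $J$. Then apply $J^{-2k}$.
\end{itemize}
For $0\le j\le k$ put $H_j=E_{j-1}^{-1}\cdots E_0^{-1}J^{2k}$. The symbols of $\mathsf A$ and $\mathsf D$ are $H_k\prod_{j<k}\Phi_j$ and $H_k^{-1}\prod_{j<k}\Phi_j$. The \emph{routine} for a factor $\psi$ is
\begin{equation}\label{eq:routine}
\mathsf A,\quad\mathsf D,\quad\diag(\psi,1),\quad\mathsf D^{\mathrm{rev}},\quad\mathsf A^{\mathrm{rev}},
\end{equation}
where $\mathrm{rev}$ reverses the order of the blocks and multipliers and leaves each block unchanged. All factors are symmetric matrices. The routine therefore has symbol $\diag(\psi,1)\prod_{j<k}\Phi_j^4$.

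Exchanging the two diagonal entries in $J$ and in $\diag(\psi,1)$ gives a second routine, which applies $\psi$ to the other channel. The exchange of channels commutes with $Q$, so both routines obey the same estimates.

\emph{The block of level $k$.} Since $R\ge2\rho$, we can write $v$ as a sum of $R$ integers of modulus at most $(2\rho)^{k-1}$. The block $B_k(v)$ consists of:
\begin{enumerate}
\item $R$ blocks of level $k-1$ with these shifts;
\item the two routines for each of the $4m$ factors $\psi$;
\item $R$ blocks $B_{k-1}(0)$.
\end{enumerate}
Between successive blocks there are only constant matrices and at most one factor $\psi$, so this is a circuit. Its symbol is $\Phi_kQ(v\theta_1)$ with
\[
\Phi_k=q_k\,\Phi_{k-1}^{2R}\prod_{j<k}\Phi_j^{32m}.
\]
Property (i) follows from \eqref{eq:envelope}, and (iii) is clear. The next four subsections prove (ii).

\subsection{Two estimates for the shifts}

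We have $\|E_j\|\le1$ and $\|E_j^{-1}\|\le4$. The squared Frobenius norm of $E_j$ is $\frac{17}{16}-\frac9{16}\sin^2(v_j\theta_1)$, and its smaller singular value is at least $1/4$. Hence
\begin{equation}\label{eq:E}
\|E_j\|^2\le1-\tfrac9{16}\sin^2(v_j\theta_1)\le\tfrac34+\tfrac14\cos(2v_j\theta_1).
\end{equation}
The first lemma bounds the cost of rescaling the second channel.

\begin{lemma}\label{lem:gauge}
For $0\le j\le k$, we have $\|H_j\|\le C\br k^{1/8}$ and $\|H_j^{-1}\|\le C\delta_j^{-1/8}\br k^{1/8}$. Consequently,
\begin{equation}\label{eq:gauge}
\|H_j\|^2\le C\delta_j^{-1/4}\br j^{1/4},\qquad\|H_j^{-1}\|^2\le C\delta_j^{-1/2}\br j^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
Write $H_j=J^{2(k-j)}\tilde H_j$. Then $\tilde H_0=I$ and $\tilde H_{j+1}=M_j\tilde H_j$, where
\[
M_j=J^{-(2(k-j)-1)}Q(-v_j\theta_1)J^{2(k-j)-1}.
\]
Since $\|Q(t)-I\|\le|t|$ and $v_j\le\rho^j2^{k-j}$,
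\[
\|M_j^{\pm1}-I\|\le4^{k-j}v_j\|\theta\|\le(8/\rho)^{k-j}\rho^k\|\theta\| .
\]
Let $t$ be the least nonnegative integer with $(\rho/8)^t\ge\rho^k\|\theta\|$, and let $j_0=\max\{0,k-t\}$. The last bounds sum to at most one over $j<j_0$. For $j\le j_0$ we thus have $\|\tilde H_j^{\pm1}\|\le e$, so $\|H_j\|\le e$ and $\|H_j^{-1}\|\le e\,4^{k-j}$. For $j>j_0$, the identity $H_j=E_{j-1}^{-1}\cdots E_{j_0}^{-1}H_{j_0}$ gives $\|H_j^{\pm1}\|\le e\,4^t$. Finally, $\rho/8\ge4^8$ implies $4^t\le4\br k^{1/8}$ and $4^{k-j}\le\delta_j^{-1/8}$. The bounds \eqref{eq:gauge} follow from \eqref{eq:elem}.
\end{proof}

The second lemma provides the gain.

\begin{lemma}\label{lem:riesz}
Let $\vartheta=(3/4)^{1/\log_2(2\rho)}<1$. For $0\le l\le j<k$,
\[
\int\br j^{-4}\prod_{l\le i<j}\|E_i\|^2\le C\rho^{-2j}\bigl(\vartheta^{j-l}+\vartheta^{\mu_j}\bigr).
\]
\end{lemma}

\begin{proof}
Put $M=\rho^j$ and $r=\min\{j-l,\lfloor\mu_j/\log_2(2\rho)\rfloor\}$. Keep only the factors with $j-r\le i<j$. As $\mu_i\ge\mu_j-(j-i)$, these indices satisfy $v_i\ge M2^{\mu_j}(2\rho)^{-(j-i)}\ge M$.

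Let $P(t)$ be the sum of the Fej\'er kernel $\sin^2(Mt/2)/(M\sin^2(t/2))$ and its translate by $\pi/M$. This is a trigonometric polynomial of degree less than $M$ with constant coefficient $2$. The two numerators sum to one, so $P(t)\ge4M/(M|t|+\pi)^2$. Hence $\br j^{-4}\le CM^{-2}P(\theta_1)P(\theta_2)$. By \eqref{eq:E}, it suffices to compute the average of
\[
P(\theta_1)P(\theta_2)\prod_{j-r\le i<j}\bigl(\tfrac34+\tfrac14\cos(2v_i\theta_1)\bigr).
\]
Its degree in each variable is less than $M+2\sum_{i<j}v_i<\rho^k\le N$. The average is therefore the constant coefficient. Because $v_{i+1}/v_i\ge\rho/2$, every nonempty signed sum of the retained frequencies $2v_i$ has modulus at least $M$. It cannot cancel a frequency of $P$. The constant coefficient is thus $4(3/4)^r\le C(\vartheta^{j-l}+\vartheta^{\mu_j})$.
\end{proof}

\subsection{The chain sum is bounded uniformly in the level}

\begin{lemma}\label{lem:all}
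There is $\nu_0\in(0,1]$, depending only on $K$ and $\rho$, such that the chain sum of the program $B_k(v)$ satisfies $\Gamma_{\nu_0}\lesssim u_k\otimes u_k$.
\end{lemma}

\begin{proof}
Split the program into $2R+24m$ pieces. These are the $2R$ outer blocks and, for every routine, the pieces $\mathsf A$, $\mathsf M$ and $\mathsf A^{\mathrm{rev}}$, where $\mathsf M$ is the middle three parts of \eqref{eq:routine}. The number of pieces does not depend on $k$. By Lemma~\ref{lem:chain}(d), it suffices to treat each piece.

Each piece has a symbol of norm $\lesssim1$. Indeed, it contains a factor $\Phi_{k-1}$, which absorbs the polynomial growth of $\psi$ and $H_k^{\pm1}$. An outer block has chain sum $\nu u_{k-1}\otimes u_{k-1}\lesssim u_k\otimes u_k$. By Lemma~\ref{lem:chain}(c), it remains to bound the chain sums of $\mathsf A$ and $\mathsf M$. Within $\mathsf A$ and $\mathsf D$ we label blocks by their levels.

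\emph{Step 1: the program $\mathsf A$.} By \eqref{eq:elem}, \eqref{eq:chi} and \eqref{eq:gauge},
\[
g_j\le4u_j\chi_j\|H_j\|^2\lesssim\delta_j^{-3/4}u_k .
\]
For $i\le j-2$, the symbol between blocks $i$ and $j$ has norm at most $4^{j-i}\varphi_{j-1}$. Thus
\[
A_{ji}\le16^{j-i}\rho^{i+j}\int\varphi_{j-1}^2\lesssim(16/\rho)^{j-i}.
\]
The final bound also holds for $i=j-1$, since $\int u_iu_j\le C$. In the same way, $f_j\lesssim(16/\rho)^{k-j}u_k$.

We have $16\rho^{-1/4}\le1/2$, and so $\sum_{i<j}A_{ji}\delta_i^{-3/4}\lesssim\delta_j^{-3/4}$. For small $\nu$, Lemma~\ref{lem:chain}(b) gives $x_j\lesssim\delta_j^{-3/4}u_k$. The chain sum of $\mathsf A$ is therefore
\[
\lesssim\sum_{j<k}(16\rho^{-1/4})^{k-j}\,u_k\otimes u_k\le u_k\otimes u_k .
\]

\emph{Step 2: the variables $x_j$ in $\mathsf D$.} The levels now decrease. For $j<k-1$ we have $g_j\le\rho^j\varphi_{k-1}^2\lesssim\delta_ju_k$. The final bound also holds for $g_{k-1}\le u_{k-1}$. For $i\le j-2$, Lemma~\ref{lem:riesz} gives
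\[
A_{ij}\le\rho^{i+j}\int\varphi_{j-1}^2\prod_{i<l<j}\|E_l\|^2\lesssim\frac{\delta_i}{\delta_j}\bigl(\vartheta^{j-i}+\vartheta^{\mu_j}\bigr),
\]
and the final bound again holds for $i=j-1$. Since $\sum_j\vartheta^{\mu_j}\le2/(1-\vartheta)$, we obtain $\sum_{j>i}A_{ij}\delta_j\lesssim\delta_i$. For small $\nu$, Lemma~\ref{lem:chain}(b) yields
\begin{equation}\label{eq:xj}
x_j\lesssim\delta_ju_k .
\end{equation}

\emph{Step 3: the noise that reaches the long step.} The part of $\mathsf D$ after block $j$ has symbol $H_j^{-1}J\prod_{i<j}\Phi_i$. The first row of $H_j^{-1}=J^{-2k}E_0\cdots E_{j-1}$ is unaffected by $J^{-2k}$. Its squared norm is thus at most $\pi_j\triangleq\prod_{i<j}\|E_i\|^2$. Define
\[
\Lambda_1=\rho^k\sum_{j<k}\delta_j^2\chi_j\pi_j,\qquad\Lambda_2=\rho^k\sum_{j<k}\delta_j^2\chi_j\|H_j^{-1}\|^2 .
\]
Since $\br j\ge\max\{1,\delta_j\br k\}$, summing two geometric series gives
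\[
\sum_j\delta_j^a\br j^{-3}\le C\br k^{-a}\qquad\text{for }a\in\{3/2,2\}.
\]
Combining this with \eqref{eq:chi} and \eqref{eq:gauge}, and using Lemma~\ref{lem:riesz} with $l=0$ for the integral, we find
\begin{equation}\label{eq:Lambda}
\Lambda_1\lesssim\rho^k\br k^{-2},\qquad\Lambda_2\lesssim u_k,\qquad\int\Lambda_1\lesssim\rho^{-k}\sum_j\vartheta^{\mu_j}\lesssim\rho^{-k}.
\end{equation}

\emph{Step 4: the program $\mathsf M$.} The part of $\mathsf M$ after $\mathsf D$ has a symbol of norm at most $\max\{1,|\psi|\}\|H_k^{-1}\|\varphi_{k-1}\lesssim1$. By \eqref{eq:xj} and $u_j\le\rho^k\delta_j$, the chains contained in $\mathsf D$ contribute $\lesssim\Lambda_2(\theta)u_k(\theta')\lesssim u_k\otimes u_k$. By reversal, so do the chains contained in $\mathsf D^{\mathrm{rev}}$.

Every other chain passes from some block $i$ of $\mathsf D$ directly to some block $j$ of $\mathsf D^{\mathrm{rev}}$. The symbol between these blocks is a scalar of squared modulus $\chi_i\chi_j$ times
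\[
J\,(H_j^{-1})^{\mathrm T}\diag(\psi,1)\,H_i^{-1}J .
\]
Split the diagonal matrix into its two entries. The corresponding coefficient $A^\times_{ji}$ then satisfies
\[
A^\times_{ji}\le2\rho^{i+j}\int\chi_i\chi_j\bigl(|\psi|^2\pi_i\pi_j+\|H_i^{-1}\|^2\|H_j^{-1}\|^2\bigr).
\]
By reversal, the parts of the chains from block $j$ to the output sum to $x_j(\theta)$, with $x_j$ as in Step 2. By \eqref{eq:xj}, these chains contribute
\[
\sum_{i,j}x_j(\theta)A^\times_{ji}x_i(\theta')\lesssim u_k(\theta)u_k(\theta')\int\bigl(|\psi|^2\Lambda_1^2+\Lambda_2^2\bigr).
\]
By \eqref{eq:Lambda}, $|\psi|^2\Lambda_1\lesssim\rho^k$. The last integral is therefore $\lesssim\rho^k\int\Lambda_1+\int u_k^2\lesssim1$. Choose $\nu_0$ small enough for Steps 1 and 2.
\end{proof}

\subsection{The linear term contracts}

\begin{lemma}\label{lem:linear}
If $K$ is a large absolute constant and $\rho$ is then sufficiently large, the program $B_k(v)$ satisfies $\sum_bf_b(\theta)g_b(\theta')\le\frac12u_k(\theta)u_k(\theta')$.
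\end{lemma}

\begin{proof}
\emph{The outer blocks.} Number the first $R$ blocks $b=0,\dots,R-1$. By \eqref{eq:envelope}, the symbol after any of them has norm at most $\varphi_k$. Hence
\[
f_b\le\rho^{k-1}\varphi_k^2\le C\rho^{-1}u_k,\qquad g_b\le u_{k-1}\varphi_{k-1}^{2b}.
\]
Put $y=\rho^{k-1}\|\theta'\|$. Since $1-\varphi_{k-1}(\theta')^2\ge\min\{1,y^2\}/C$,
\[
\sum_bg_b(\theta')\le\rho^{-1}u_k(\theta')\,\Sigma,\qquad\Sigma\triangleq\Bigl(\frac{1+\rho y}{1+y}\Bigr)^{3/2}\min\Bigl\{R,\frac C{\min\{1,y^2\}}\Bigr\}.
\]
If $y\ge1$, then $\Sigma\le C\rho^{3/2}$. If $y\le1$, the inequality $\min\{a,b\}\le a^{1/4}b^{3/4}$ gives $\Sigma\le C(R+\rho^{3/2}R^{1/4})$. In both cases $\Sigma\le C\rho^2K^{-1/4}$. The first $R$ blocks thus contribute at most $CK^{-1/4}u_k\otimes u_k$. The same argument with $f$ and $g$ exchanged applies to the last $R$ blocks.

\emph{The blocks inside routines.} There are $32m$ such blocks of each level $j<k$. Consider the parts of a routine before and after one of them. Up to scalars of modulus at most one, their symbols are
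\[
J^{-1}H_j\ \text{ and }\ \diag(\psi,1)H_{j+1}^{-1}J^{-1}\quad\text{in }\mathsf A,\qquad
JH_{j+1}\ \text{ and }\ \diag(\psi,1)H_j^{-1}J\quad\text{in }\mathsf D .
\]
In the reversed programs they are the transposes, in the opposite order. By Lemma~\ref{lem:gauge}, all have norm at most $C_K\delta_j^{-1/8}\br k^{9/8}$. Every other routine has a symbol of norm at most $C_K\br k$. On each side of the block there are also $R$ outer blocks, whose joint symbol has norm at most $\varphi_k^{1/K}$ by \eqref{eq:envelope}. Therefore
\[
f_b,\ g_b\le C_K\,\rho^j\delta_j^{-1/4}\br k^{16m+1}\varphi_k^{2/K}\le C_K\,\delta_j^{3/4}u_k .
\]
These blocks contribute at most $C_K\sum_{j<k}\delta_j^{3/2}\,u_k\otimes u_k\le C_K\rho^{-3/2}u_k\otimes u_k$.

The total coefficient is at most $CK^{-1/4}+C_K\rho^{-3/2}$. Choose first $K$ and then $\rho$ so that each term is at most $1/4$.
\end{proof}

\subsection{The induction step -- Proof of Lemma~\ref{lem:blocks}}

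The polynomial $\Gamma_\nu$ has nonnegative coefficients and no constant term. Lemma~\ref{lem:linear} bounds its linear coefficient. For $\nu\le\nu_0$, its remaining terms are at most $(\nu/\nu_0)^2\Gamma_{\nu_0}$. Lemma~\ref{lem:all} then gives
\[
\Gamma_\nu\le\Bigl(\frac\nu2+C_{K,\rho}\frac{\nu^2}{\nu_0^2}\Bigr)u_k\otimes u_k\le\nu\,u_k\otimes u_k
\]
whenever $\nu\le\nu_*\triangleq\min\{\nu_0,\nu_0^2/(2C_{K,\rho})\}$. This threshold does not depend on $k$ or $N$. By the induction hypothesis and Lemma~\ref{lem:chain}(a), property (ii) holds at level $k$. \qed

\subsection{From blocks to networks -- Proof of Proposition~\ref{prop:main}}\label{app:assembly}

The upper bound is Lemma~\ref{lem:field}(a). For the lower bound, take $\rho$ as in Lemma~\ref{lem:blocks} with $\rho^\epsilon\ge K$. From here on constants may depend on $\epsilon$.

Let $k$ be the largest integer with $\rho^k\le N$. The block $B_k(0)$ has at least $\rho^{(2-\epsilon)k}\ge N^{2-\epsilon}/\rho^2$ noise layers. Concatenating $M=\lceil\rho^2L/N^{2-\epsilon}\rceil$ copies gives at least $L$ noise layers. Feed in the constant field $(1,0)$, and let $Z$ be the spatial average of the real part of the first output component. By (i), $\E Z=1$.

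Let $S_i$ be the spectrum after $i$ blocks, and put $y_i=\int u_k\tr S_i$. Initially $\tr S_0$ equals $N^2$ at $\theta=0$ and vanishes elsewhere, so $y_0=\rho^k$. By (i), (ii) and \eqref{eq:elem},
\[
y_{i+1}\le(1+C\nu)y_i,\qquad\tr S_{i+1}(0)\le\tr S_i(0)+\nu\rho^ky_i .
\]
We may assume $C\ge1$. As $\rho^k\le N$,
\[
\E Z^2\le N^{-2}\tr S_M(0)\le1+\nu\sum_{i<M}(1+C\nu)^i\le(1+C\nu)^M .
\]

Now replace all noise variables after the $L$th noise layer by their means. This replaces $Z$ by a conditional expectation, which preserves its mean and does not increase its second moment. The remaining convolutions, followed by averaging, form a linear function of the spatial averages of the channels. That is an admissible layer of weights into the sink. We have obtained a network with four real channels and exactly $L$ noise layers, with weights independent of $\lambda_0$, such that
\begin{equation}\label{eq:final}
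\E Z=1,\qquad\E Z^2\le\exp\bigl(C\lambda_0(1+L/N^{2-\epsilon})\bigr)\qquad\text{whenever }\lambda_0\le\nu_*/2000 .
\end{equation}

Finally, given $D\ge4$, represent each real channel by $D'=\lfloor D/4\rfloor$ channels that receive the same input. Let the following layer read their average after dropout, and give unused channels zero weights. This realizes noise layers of variance $\lambda_0=\lambda/D'\le7\lambda/D$. The proposition follows from \eqref{eq:final}. \qed

\section{Convergence of the risk -- Proof of Corollary~\ref{cor:risk}}\label{app:risk}

Let $W$ be the weights constructed in Appendix~\ref{app:assembly}.

\emph{The fourth moment.} We use the usual hypercontractive induction; see \citet{moo}. The gain $Z$ is a multilinear polynomial $\sum_Uc_U\prod_{i\in U}\zeta_i$. The $\zeta_i$ are independent, and each is an average of $D'$ copies of $\xi-1$. If $pD'\ge1$, then
\[
\E\zeta_i^4\le3(pD')^{-2}+(pD')^{-3}\le\gamma^2,\qquad\gamma\triangleq2/(pD').
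\]
For real $a,b$, expanding the fourth power and using $\E\zeta_i=0$ gives
\[
\E(a+b\zeta_i)^4\le a^4+6\gamma a^2b^2+4\gamma^{3/2}|ab^3|+\gamma^2b^4\le(a^2+4\gamma b^2)^2 .
\]
If $f_0,f_1$ do not depend on $\zeta_i$, Minkowski's inequality now gives
\[
\|f_0+\zeta_if_1\|_{L^4}^2\le\|f_0\|_{L^4}^2+4\gamma\|f_1\|_{L^4}^2 .
\]
By induction, $\|Z\|_{L^4}^2\le\sum_U(4\gamma)^{|U|}c_U^2$. The right side is the second moment of the same network at noise variance $4\gamma$. For $L\le N^{2-\epsilon}$ and large $pD$, \eqref{eq:final} therefore yields
\[
1\le\E Z^2\le\|Z\|_{L^4}^2\le1+C/(pD)\le2 .
\]

\emph{Fixed hidden weights.} First update only $w$, starting from $0$. Put $a=\E Z^2$ and $w^*=z/a$. By \eqref{eq:risk},
\[
\mathcal D(w,W)-\sigma^2=1-1/a+a\|w-w^*\|^2\le C/(pD)+2\|w-w^*\|^2 .
\]
The update direction $Z(Y-Z\langle w,X\rangle)X$ has mean $-a(w-w^*)$. Its second moment is at most
\[
(n+2)\,\E\bigl[Z^2(\sigma^2+\|z-Zw\|^2)\bigr]\le C_1n\bigl(1+\sigma^2+\|w-w^*\|^2\bigr)
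\]
for an absolute $C_1\ge1$. Take $t_0=2C_1n$ and $\alpha_{t+1}=1/(t+t_0)$. Then $e_t=\E\|w^{[t]}-w^*\|^2$ satisfies $e_0\le1$ and
\[
e_{t+1}\le(1-2\alpha_{t+1})e_t+2t_0(1+\sigma^2)\alpha_{t+1}^2 .
\]
Induction gives $e_t\le2t_0(1+\sigma^2)/(t+t_0)$. By Markov's inequality, the bound of the corollary holds strictly, with probability at least $1-\delta/2$, for a suitable $C$.

\emph{Updating all weights.} We use a lazy scaling, as in \citet{chizat}. Start \eqref{eq:sgd} from $(0,sW)$ with step sizes $s^{-2(L+1)}\alpha_t$. The gain is homogeneous of degree $L+1$ in the hidden weights. In the variables $(s^{L+1}w,W/s)$ the loss is therefore unchanged, and the two groups of variables have step sizes $\alpha_t$ and $s^{-2(L+2)}\alpha_t$. For fixed $T$ and $s\to\infty$, the rescaled iterates converge on every sample path to those with fixed hidden weights. The claimed bound thus holds with probability at least $1-\delta$ for a sufficiently large finite $s$. By rotation invariance, the same $s$ works for every $z$. \qed

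\end{document}
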